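# The Angle Between Logit Regularization and Fisher's Discriminant

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained with a convex logit penalty is known to point along Fisher's discriminant when the population is Gaussian or the loss is quadratic. We determine how far it departs from this direction outside those two cases. The departure is governed by the correlation $\cos\gamma$ between the logits and their loss derivatives. For every distribution with finite variance, the angle $\theta$ to Fisher's direction is at most $\gamma$. This gives the exact worst case for the quadratic penalty and for label smoothing. For $N$ Gaussian samples in dimension $d$, we prove that $\tan^2\theta\,(1+(1-\lambda)\tan^2\theta)\approx\lambda\tan^2\gamma$, where $\lambda=(d-1)/(N-2)$. The error bound holds for all $2\le d\le N-2$, requires no smoothness, and has absolute constants. We also show that the sample Fisher discriminant stochastically dominates the regularized classifier in test accuracy, and we compute the limiting gap.

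## 1 Introduction

Label smoothing (Szegedy et al., 2016) and other convex logit penalties give each sample's loss a finite minimum. The main theorem of Beck, Bar-Sinai and Levi (2026) states that the optimal weights are then proportional to Fisher's discriminant $\Sigma^{-1}\mu$ in two cases: the population risk of Gaussian data, and a quadratic per-sample loss. Neither case covers regularized cross-entropy on a finite training set. For that setting they give heuristic and numerical evidence of approximate alignment, and they leave heavy-tailed data open.

We treat general convex losses through one observable quantity. Plot the loss derivatives against the training logits, and let $\cos\gamma$ be the correlation coefficient of the plot. Our contributions are as follows.

- **Alignment for arbitrary data.** The angle $\theta$ to Fisher's direction is a leg of a spherical right triangle with hypotenuse $\gamma$ (Proposition 3.1). Both known cases follow. For the penalty $\alpha z^2$, the supremum of $\sin\theta$ over all data is exactly $(1-\alpha)/(1+15\alpha)$. For label smoothing it is $1$.

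- **The angle on Gaussian samples.** Our main result, Theorem 4.3, determines $\theta$ from $\gamma$, $d$ and $N$, up to an explicit error. The constants do not depend on the loss, the mean or the covariance. The loss may have kinks and affine pieces, and may vary with $N$, as when $\alpha\to0$.

- **The cost in accuracy.** On Gaussian data, the sample Fisher discriminant has stochastically larger test accuracy at every $N\ge d+2$ (Proposition 5.2). In the proportional limit the gap has a closed form. For the quadratic penalty with $\alpha\ge0.2$ it is below $0.13$ percentage points, for every aspect ratio and signal strength.

## 2 Related Work

**Population alignment.** Under a linear conditional mean assumption, convex loss minimizers are proportional to least squares (Brillinger, 1983; Li and Duan, 1989). Owen and Roediger (2014) show without a distributional model that the logistic regression coefficient makes an acute angle with the difference of class means. Section 3 is quantitative and assumes only second moments. Its curvature estimate is a form of the Kantorovich inequality.

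**High-dimensional classification.** The closest earlier work is Mai and Liao (2019). They characterize the minimizer on Gaussian mixtures in the proportional limit, for a fixed $C^3$ convex loss with a unique bounded solution. They also prove that the square loss is asymptotically optimal; see also Taheri et al. (2020) and Mignacco et al. (2020). Under those assumptions, the leading terms of our formulas can be extracted from their fixed-point equations. Our advance is an exact conditional law, finite-sample bounds uniform over losses, and finite-sample stochastic dominance.

Bellec (2022) proves error bounds for observable corrections in single-index models, assuming a Lipschitz loss derivative and curvature conditions. Non-Gaussian asymptotics are studied by Mai and Liao (2024) and Yaakoubi et al. (2026). Classical optimality results for normal discrimination, such as Das Gupta (1965), concern expected error.

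**Kac–Rice methods.** We take the idea of conditioning on the logits at a critical point from Maillard et al. (2020) and Asgari et al. (2025). They estimate the Hessian determinant on an exponential scale. We need no such estimate, because the averaged determinant is affine in the one variable we study. This is why our constants are independent of the loss.

## 3 Fisher Alignment for Arbitrary Data

### 3.1 Setup: Three Angles

We use the binary model without bias, with labels absorbed into the inputs. The logit is $z=S^\top x$. Call $\ell:\mathbb R\to\mathbb R$ *admissible* if it is convex with a unique minimizer $z^*>0$. All losses below are admissible. The two running examples are

$$\ell(z)=(1-\alpha)\log(1+e^{-z})+\alpha f(z),\qquad 0<\alpha<1,$$

with the *quadratic penalty* $f(z)=z^2$, or *label smoothing* $f(z)=\frac12\log(2+2\cosh z)$.

Let $x$ have finite second moments, mean $\mu\ne0$ and covariance $\Sigma\succ0$. Its law may be a population or an empirical distribution. A *solution* is a vector $S$ together with a square-integrable random variable $\psi$ such that

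$$\psi\in\partial\ell(z),\qquad \mathbb E[\psi x]=0. \tag{1}$$

Every solution minimizes $\mathbb E\,\ell(S^\top x)$. The converse holds on any finite sample, and on any population if $\ell'$ is Lipschitz. If $\ell$ is differentiable at $0$, then $S\neq0$.

Put $F=\Sigma^{-1}\mu$, $z_F=F^\top x$ and $\Delta^2=\mu^\top\Sigma^{-1}\mu$. Define

$$\cos\theta=\operatorname{corr}(z,z_F),\qquad \cos\eta=\operatorname{corr}(\psi,z_F),\qquad \cos\gamma=\operatorname{corr}(z,\psi).$$

Thus $\theta$ is the angle between $S$ and $F$ after whitening the data. We write $\sigma_z,\sigma_\psi$ for standard deviations and $r(S)=\sigma_z/\mathbb Ez$ for the coefficient of variation.

### 3.2 A Right Triangle

**Proposition 3.1 (Any loss, any data).** *For a solution with $S\ne0$, we have $\mathbb Ez>0$, all three angles lie in $[0,\pi/2)$, and*

$$\cos\gamma=\cos\theta\,\cos\eta. \tag{2}$$

*In particular, $\theta\le\gamma$ and $r(F)\le r(S)\le r(F)/\cos\gamma$.*

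*Proof.* The logit is nonconstant because $\Sigma\succ0$. If $\psi$ were constant, (1) would force $\psi=0$, hence $z=z^*$, a contradiction.

For an independent copy $(z',\psi')$, convexity gives $(z-z')(\psi-\psi')\ge0$. If this product vanished almost surely, any two points in the support of $(z,\psi)$ would share a coordinate. Then $z$ or $\psi$ would be constant. Hence $\operatorname{Cov}(z,\psi)>0$.

By (1),

$$\operatorname{Cov}(x,\psi)=-(\mathbb E\psi)\,\mu, \tag{3}$$

so $\operatorname{Cov}(z,\psi)=-\mathbb E\psi\,\mathbb Ez$. Also $\ell(0)\ge\mathbb E[\ell(z)-\psi z]\ge\ell(\mathbb Ez)$, which gives $\mathbb Ez\ge0$. Therefore $\mathbb Ez>0>\mathbb E\psi$.

Using (3) and $\operatorname{Cov}(x,z_F)=\mu$, we obtain

$$\cos\theta=\frac{\mathbb Ez}{\sigma_z\Delta},\qquad \cos\eta=\frac{-\Delta\,\mathbb E\psi}{\sigma_\psi},\qquad \cos\gamma=\frac{-\mathbb E\psi\,\mathbb Ez}{\sigma_\psi\sigma_z}. \tag{4}$$

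This proves (2). Since $r(F)=1/\Delta$, it also gives $\cos\theta=r(F)/r(S)$. ∎

The theorem of Beck et al. is a special case. A quadratic loss has $\gamma=0$. For a Gaussian population, $\operatorname{Cov}(x,\psi)$ is a positive multiple of $\Sigma S$, so (3) gives $S\propto F$, as in Brillinger's argument.

**Corollary 3.2 (Bounded curvature).** *If the difference quotients of $\ell'$ lie in $[a,b]\subset[0,\infty)$ on an interval containing the logits, then*

$$\sin\theta\le\sin\gamma\le\frac{b-a}{b+a}.$$

*Proof.* The variable $\psi-\frac{a+b}2z$ is a $\frac{b-a}2$-Lipschitz function of $z$, so its standard deviation is at most $\frac{b-a}2\sigma_z$. Projecting orthogonally to the centered $\psi$ shows that this standard deviation is at least $\frac{a+b}2\sigma_z\sin\gamma$. ∎

Both running examples satisfy $|\ell'''|\le\ell''$. If the logits cluster in an interval of length $\delta$, we may take $b/a\le e^\delta$, and so $\sin\theta\le\tanh(\delta/2)$.

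### 3.3 Consequence: The Exact Worst Case

**Proposition 3.3.** *Fix $\alpha\in(0,1)$. The supremum of $\sin\theta$ over all dimensions and data distributions is $(1-\alpha)/(1+15\alpha)$ for the quadratic penalty, and $1$ for label smoothing. Finite data sets in $\mathbb R^2$ approach both values.*

*Proof.* For the quadratic penalty, the upper bound is Corollary 3.2 with $a=2\alpha$ and $b=2\alpha+(1-\alpha)/4$. For label smoothing put $a=0$ and $b=1/4$. In both cases $\ell''(0)=b$, and $\ell'(z)/z\to a$ as $|z|\to\infty$.

We first construct the logits. Fix a rational $\kappa>0$ and a small rational $\delta>0$. Let $Z$ be symmetric, with $|Z|=1/\delta$ with probability $\kappa\delta^4$ and $|Z|=\delta$ otherwise. Set $z=t+Z$ and $\psi=\ell'(z)$.

The quantity $\mathbb E[z\psi]$ is positive at $t=0$ and equals $\delta\ell'(0)+O(\delta^2)<0$ at $t=\delta$. Choose $t\in(0,\delta)$ at which it vanishes. As $\delta\to0$, the difference $\psi-\ell'(t)$ is $(b+o(1))Z$ on the small atoms and $(a+o(1))Z$ on the large ones. Hence

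$$\cos^2\gamma\longrightarrow\frac{(b+a\kappa)^2}{(1+\kappa)(b^2+a^2\kappa)}<1.$$

This limit tends to $4ab/(a+b)^2$ as $\kappa\to b/a$, or as $\kappa\to\infty$ when $a=0$.

Now take $x=(z,\;1-\psi\,\mathbb E\psi/\mathbb E\psi^2)$. Its mean is nonzero. Its covariance is nonsingular because $\gamma>0$ and $-t\,\mathbb E\psi=\operatorname{Cov}(z,\psi)>0$. The vector $S=(1,0)$ satisfies (1).

Since $\psi$ is affine in $x$, (3) shows that its centered version is a positive multiple of the centered $z_F$. Thus $\eta=0$ and $\theta=\gamma$. All probabilities are rational, so the law is empirical. ∎

For example, the quadratic penalty with $\alpha=0.2$ minimizes the coefficient of variation to within $2.1\%$ on every finite-variance distribution.

## 4 The Angle on Gaussian Samples

### 4.1 Data Model

Let $X\in\mathbb R^{N\times d}$ have independent $\mathcal N(\mu,\Sigma)$ rows, with $\Sigma\succ0$ and $2\le d\le N-2$. Set

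$$k=d-1,\qquad m=N-d-1,\qquad \lambda=\frac{k}{k+m}.$$

We apply Section 3 to the empirical distribution. Its mean $\hat\mu$ is nonzero and its covariance $\hat\Sigma$ is nonsingular almost surely. The angles now refer to $\hat F=\hat\Sigma^{-1}\hat\mu$.

Let $V$ be the column space of $X$, and let $L(\mathbf z)=\sum_i\ell(z_i)$. Solutions correspond to pairs $(\mathbf z,\boldsymbol\psi)\in V\times V^\perp$ with $\boldsymbol\psi\in\partial L(\mathbf z)$. Equivalently, $L(\mathbf z)+L^*(\boldsymbol\psi)\le0$, where $L^*$ is the convex conjugate. These pairs form a nonempty closed convex set. If there is more than one, we take the pair of least norm.

The angles depend only on $V$, so in proofs we may take $\Sigma=I$. Condition on $\hat\mu$, and use an orthonormal basis of $\mathbb R^d$ whose first vector is $n=\hat\mu/|\hat\mu|$. Then

$$X=\big[\,|\hat\mu|\mathbf 1+\mathbf g_0,\ G\,\big],$$

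where $\mathbf g_0$ and the $k$ columns of $G$ are independent standard Gaussian vectors in $\mathbf 1^\perp$. Write $P$ for orthogonal projections, and put $W=\operatorname{col}G$ and $\mathbf g=\mathbf g_0-P_W\mathbf g_0$. We have

$$V=\mathbb R(|\hat\mu|\mathbf 1+\mathbf g)\oplus W,\qquad Y:=|\mathbf g|^2\sim\chi^2_{m+1}. \tag{5}$$

The vector $|\hat\mu|\mathbf 1+\mathbf g$ has the smallest coefficient of variation among vectors in $V$ with positive mean. It is therefore a positive multiple of $X\hat F$. With $\mathbf e=\mathbf 1/\sqrt N$ and $c=N|\hat\mu|^2$, this gives

$$u:=r(\hat F)^2=\frac Yc,\qquad |P_V\mathbf e|^2=\frac1{1+u}. \tag{6}$$

### 4.2 An Exact Conditional Law

In this subsection, $\ell$ is $C^2$ with $\ell''>0$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *Suppose instead that $V$ is a uniformly random $d$-dimensional subspace of $\mathbb R^N$. Let $\mathbf z$ minimize $L$ on $V$, and put $\boldsymbol\psi=\nabla L(\mathbf z)$. Let $\mathbf v\perp\mathbf z,\boldsymbol\psi$ be a unit vector determined by $\mathbf z$. Given $\mathbf z$, the law of $|P_V\mathbf v|^2$ is a mixture of $\mathrm{Beta}(\frac{k+2}2,\frac m2)$ and $\mathrm{Beta}(\frac k2,\frac{m+2}2)$.*

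The loss affects only the weights of this mixture. We now return to Gaussian samples.

**Proposition 4.2.** *On an enlarged probability space there is a random pair $(k',m')\in\{(k+2,m),(k,m+2)\}$ with the following property. Given $(\hat\mu,\mathbf z,k',m')$, on the event $\gamma>0$, the variable $\beta=\sin^2\theta/\sin^2\gamma$ has density*

$$\pi(\beta)\propto\beta^{k'/2-1}(1-\beta)^{m'/2-1}e^{\tau\beta},\qquad0<\beta<1. \tag{7}$$

*Here $\tau$ is a function of $(\hat\mu,\mathbf z)$, and $2\tau(1-\beta)=Y\sin^2\eta$.*

*Proof.* Using empirical moments, put $u_1=\sigma_z^2/(\mathbb Ez)^2$ and $u_0=(\mathbb E\psi)^2/\sigma_\psi^2$. Both are functions of $\mathbf z$. By (4),

$$\cos^2\theta=\frac u{u_1},\quad\cos^2\eta=\frac{u_0}u,\quad\cos^2\gamma=\frac{u_0}{u_1},\quad\beta=\frac{u_1-u}{u_1-u_0}.$$

Start with a reference law under which $V$ is uniform and independent of $\hat\mu$. The component of $\mathbf e$ orthogonal to $\mathbf z$ and $\boldsymbol\psi$ has squared length $(1+u_0)^{-1}-(1+u_1)^{-1}$, which is positive when $\gamma>0$. Let $\mathbf v$ be its direction, and put $B=|P_V\mathbf v|^2$. Since $\mathbf z\in V$ and $\boldsymbol\psi\perp V$, (6) becomes

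$$\frac1{1+u}=\frac{1-B}{1+u_1}+\frac B{1+u_0}.$$

Up to factors determined by $\mathbf z$,

$$B\propto\frac{u_1-u}{1+u},\qquad1-B\propto\frac{u-u_0}{1+u},\qquad\Big|\frac{dB}{du}\Big|\propto\frac1{(1+u)^2}.$$

Let $(k',m')$ label the mixture component in Lemma 4.1. Since $k'+m'=N$, the conditional density of $u$ is proportional to

$$(u_1-u)^{k'/2-1}(u-u_0)^{m'/2-1}(1+u)^{-N/2}. \tag{8}$$

We next change measure. Given $\hat\mu$, both the reference law and the true law of $V$ are invariant under orthogonal maps fixing $\mathbf 1$. These maps act transitively on the subspaces with a given $u$. The likelihood ratio is therefore the ratio of the two densities of $u$.

Under the reference law, $|P_V\mathbf e|^2\sim\mathrm{Beta}(\frac d2,\frac{m+1}2)$, so $u$ has density proportional to $u^{(m-1)/2}(1+u)^{-N/2}$. Under the true law, (5) and (6) give $u^{(m-1)/2}e^{-cu/2}$.

Keep the same conditional law of $(k',m')$ given $V$. The change of measure then multiplies (8) by $(1+u)^{N/2}e^{-cu/2}$. This yields (7) with $\tau=c(u_1-u_0)/2$. Finally, $2\tau(1-\beta)=c(u-u_0)=Y\sin^2\eta$. ∎

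### 4.3 The Main Result

The squared tangents of the two legs of the triangle (2) are nearly in the ratio $k:m$. To measure the error, define

$$Q=\frac{k\tan^2\eta-m\tan^2\theta}{\tan^2\gamma}.$$

If $S=0$ or $\gamma=0$, we set both $Q$ and $Q\cos^2\gamma$ to zero. From here through Section 5, expectations and $L^p$ norms are taken over the training set.

**Theorem 4.3 (Main result).** *For every admissible loss, every $\mu$ and $\Sigma\succ0$, all $2\le d\le N-2$, and all $p\ge2$,*

$$\|Q\|_p\le3\sqrt{pN},\qquad\quad\|Q\cos^2\gamma\|_p\le16\sqrt{pd}+66p.$$

*Proof.* By Appendix B, we may assume that $\ell$ is $C^2$ with $\ell''>0$. We work on $\{\gamma>0\}$. From (2),

$$\frac{\tan^2\eta}{\tan^2\gamma}=1-\beta,\qquad\tilde\beta:=\frac{\tan^2\theta}{\tan^2\gamma}=\beta\cos^2\eta=\frac{\beta\cos^2\gamma}{1-\beta\sin^2\gamma}.$$

For fixed $\gamma$, it follows that

$$Q=k(1-\beta)-m\tilde\beta,\qquad v:=-\beta(1-\beta)\frac{dQ}{d\beta}=k\beta(1-\beta)+m\tilde\beta(1-\tilde\beta). \tag{9}$$

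In particular, $|Q|\le\max(k,m)$ and $v\le\min(N/4,\;k+|Q|)$.

*Integration by parts.* The density (7) satisfies $(\beta(1-\beta)\pi)'=D\pi/2$, where

$$D=k'(1-\beta)-m'\beta+2\tau\beta(1-\beta).$$

Write $D=Q+\xi$. The formula for $\tau$ gives

$$|\xi|\le2+|Y-m|\,\beta\sin^2\eta. \tag{10}$$

Since $\beta(1-\beta)\pi$ vanishes at both endpoints, every $h\in C^1[0,1]$ satisfies the conditional Stein identity

$$\mathbb E[Dh(\beta)]=-2\,\mathbb E[\beta(1-\beta)h'(\beta)]. \tag{11}$$

Let $w\in[0,1]$ be a function of $\mathbf z$ that vanishes when $\gamma=0$, and put $M=\|wQ\|_p$. Apply (11) to $h=w^p|Q|^{p-2}Q$, average over the conditioning, and use Hölder's inequality. We get $M^2\le2(p-1)\|w^2v\|_{p/2}+\|w\xi\|_pM$, and hence

$$M\le\sqrt{2p\,\|w^2v\|_{p/2}}+\|w\xi\|_p. \tag{12}$$

The same argument applies to the chi-square identity $\mathbb E[(Y-m-1)h(Y)]=2\mathbb E[Yh'(Y)]$. It shows that $y=\|Y-m-1\|_p$ satisfies $y^2\le2(p-1)(m+1+y)$. Therefore

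$$\|Y-m\|_p\le\sqrt{2p(m+1)}+2p-1. \tag{13}$$

*First bound.* Take $w=\mathbb 1\{\gamma>0\}$. Equations (10), (12) and (13) give $M\le\frac3{\sqrt2}\sqrt{pN}+2p+1$. This is at most $3\sqrt{pN}$ when $2\le p\le N/9$. For $p>N/9$, use $|Q|\le N$.

*Second bound.* Take $w=\cos^2\gamma\,\mathbb 1\{\gamma>0\}$. Since $\eta\le\gamma$,

$$(w\beta\sin^2\eta)^2\le w^2\tilde\beta\tan^2\gamma\le w\tilde\beta\le\frac{k+|wQ|}m.$$

If $p\le m$, then (13) gives $\|Y-m\|_{2p}\le6.5\sqrt{pm}$. Hölder's inequality and (12) now yield

$$M\le2+8\sqrt{p(k+M)}\le2+8\sqrt{pk}+M/2+32p,$$

which proves the claim. If $p>m\ge k$, then $|Q|\le p$. If $k>m$, then $N\le2d$ and the first bound suffices. ∎

Define $\mathcal E$ and the predicted angle $\theta_*$ by

$$\mathcal E=\frac2{1+\sqrt{1+4\lambda(1-\lambda)\tan^2\gamma}},\qquad\tan^2\theta_*=\lambda\,\mathcal E\tan^2\gamma. \tag{14}$$

**Corollary 4.4 (The angle).** *Let $t\ge2$. With probability at least $1-e^{-t}$, either $S=0$ or*

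$$|\tan^2\theta-\tan^2\theta_*|\le\frac{9\sqrt{tN}}m\tan^2\gamma,\qquad|\sin^2\theta-\sin^2\theta_*|\le\frac{9\sqrt{tN}}k\sin^2\gamma.$$

*Proof.* The case $\gamma=0$ follows from (2). Otherwise, fix $\gamma$. Since $\tilde\beta$ increases with $\beta$, the function $Q$ in (9) has a unique zero $\beta_*$, and

$$|Q|=k|\beta-\beta_*|+m|\tilde\beta-\tilde\beta_*|.$$

By (2), the equation $k\tan^2\eta=m\tan^2\theta$ is equivalent to

$$\tan^2\theta\,\big(1+(1-\lambda)\tan^2\theta\big)=\lambda\tan^2\gamma, \tag{15}$$

whose solution is $\theta_*$. Markov's inequality with $p=t$ gives $|Q|\le3e\sqrt{tN}$ with the stated probability. ∎

When $d\ll N$, the second bound of Theorem 4.3 is more informative. Combined with $m\tilde\beta\le k+|Q|$, it gives

$$\tan\theta\le C\sqrt{\frac{d+t}m}\;\frac{\sin\gamma}{\cos^2\gamma}$$

with the same probability and an absolute constant $C$. The two known cases correspond to the two vanishing factors, $d/N\to0$ and $\gamma=0$.

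**Corollary 4.5 (Sharpness).** *For both running examples, $\theta>0$ almost surely. For the quadratic penalty with fixed $\alpha$, and $\lambda$ in a compact subset of $(0,1)$, $\|Q\|_2$ is of order $\sqrt N$ as $N\to\infty$.*

*Proof.* If $\gamma=0$, the points $(z_i,\ell'(z_i))$ are collinear and $\mathbf z\propto|\hat\mu|\mathbf 1+\mathbf g$. The latter vector almost surely has $N\ge4$ distinct entries. But $\ell'''$ has one zero, so by Rolle's theorem a line meets the graph of $\ell'$ at most three times. Thus $\gamma>0$ almost surely, and (7) gives $\theta>0$.

For the second claim, (11) gives $2\mathbb Ev=\mathbb E[DQ]\le\|D\|_2\|Q\|_2$. By (10), (13) and Theorem 4.3, $\|D\|_2=O(\sqrt N)$. Corollaries 3.2 and 4.4 keep $\tilde\beta$ away from $0$ and $1$ with probability tending to one. Hence $\mathbb Ev$ is of order $N$. ∎

## 5 Consequences for Generalization

Keep the model of Section 4. Assume that $\mu\neq0$ and that $S\ne0$ almost surely, as holds whenever $\ell$ is differentiable at $0$. The test accuracy is $\mathcal A(S)=\Phi(q(S))$, where $q(S)=S^\top\mu/\sqrt{S^\top\Sigma S}$ and $\Phi$ is the standard normal distribution function. Whitening preserves the accuracy, so we again take $\Sigma=I$.

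### 5.1 Dominance at Every Sample Size

The next result extends classical chi-square representations for Fisher's rule (Bowker, 1961) to all admissible losses. We write $\chi^2_k(\nu)$ for a noncentral chi-square variable.

**Proposition 5.1.** *Given $(\hat\mu,V)$,*

$$\frac S{|S|}\overset d=n\cos\zeta+\omega\sin\zeta,\qquad\tan^2\zeta=\frac{\chi^2_k(Y\tan^2\theta)}{\chi^2_{m+2}},\qquad 0\le\zeta<\frac\pi2.$$

*Here $\omega$ is uniform on the unit sphere of $n^\perp$, and $\omega$ and the two chi-square variables are independent. The same holds for $\hat F$ with $\theta=0$.*

*Proof.* By (5), $\mathbf z$ is a positive multiple of $|\hat\mu|\mathbf 1+\mathbf g+\mathbf w$. The vector $\mathbf w\in W$ is determined by $(\hat\mu,V)$, and $|\mathbf w|^2=Y\tan^2\theta$.

Choose an orthonormal basis $O$ of $W$, as a function of $W$, and write $G=OR$. Then

$$S\propto(1,R^{-1}h),\qquad h=O^\top(\mathbf w-\mathbf g_0).$$

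Conditioning on $(\hat\mu,V)$ is the same as conditioning on $(\hat\mu,W,\mathbf g)$. Under it, $h$ is independent of $R$ and $|h|^2\sim\chi^2_k(|\mathbf w|^2)$.

The law of $R$ is orthogonally invariant on both sides. Thus $R^{-1}h$ is isotropic given $h$, and $RR^\top$ has the same $\mathrm{Wishart}_k(N-1,I)$ law as $R^\top R=G^\top G$. For a matrix $A$ with this law and fixed $h\neq0$, we have $|h|^2/(h^\top A^{-1}h)\sim\chi^2_{N-k}$ (Muirhead, 1982, Theorem 3.2.12). Since $N-k=m+2$, the claim follows. ∎

**Proposition 5.2 (Stochastic dominance).** *For all $2\le d\le N-2$ and all $t$,*

$$\mathbb P(\mathcal A(S)\ge t)\le\mathbb P(\mathcal A(\hat F)\ge t).$$

*Proof.* It suffices to compare the values of $q$. Given $|\hat\mu|$, the direction $n$ has density $\rho(\mu^\top n)\propto\exp(N|\hat\mu|\,\mu^\top n)$ on the sphere. By (5) and Proposition 5.1, it is conditionally independent of $(V,\zeta)$.

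By rotation invariance, the probability that $q(S)\ge t$, given $(|\hat\mu|,V,\zeta)$, equals

$$\Gamma(\zeta)=\int\mathbb 1\{a^\top s\ge t\}\,\rho(a^\top n)\,da.$$

Here $n,s$ are fixed unit vectors at angle $\zeta$, and $da$ is the uniform law on the sphere of radius $|\mu|$.

We show that $\Gamma$ is nonincreasing by two-point symmetrization (Baernstein and Taylor, 1976). Let $s'$ make an angle $\zeta'>\zeta$ with $n$, and let $a\mapsto a'$ be the reflection exchanging $s$ and $s'$. Then

$$\Gamma(\zeta)-\Gamma(\zeta')=\int_{a^\top(s-s')>0}\big(\mathbb 1\{a^\top s\ge t\}-\mathbb 1\{a^\top s'\ge t\}\big)\big(\rho(a^\top n)-\rho(a'^\top n)\big)\,da.$$

Both factors are nonnegative, the second because $n^\top(s-s')>0$.

Finally, $\chi^2_k(\nu)$ is stochastically larger than $\chi^2_k(0)$. Given $(|\hat\mu|,V)$, the angle $\zeta$ is therefore stochastically larger for $S$ than for $\hat F$. Averaging $\Gamma$ completes the proof. ∎

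### 5.2 How Much Does the Penalty Cost?

**Proposition 5.3.** *Let $N\to\infty$ with $\Delta^2=\mu^\top\Sigma^{-1}\mu$ fixed and $\lambda$ in a compact subset of $(0,1)$. The loss may vary with $N$. Then*

$$q(S)=\Delta^2\sqrt{\frac{(1-\lambda)\,\mathcal E}{\Delta^2+\lambda}}+o_P(1),$$

*and the same formula holds for $\hat F$ with $\mathcal E=1$. Consequently,*

$$\mathcal A(\hat F)-\mathcal A(S)\le\frac1{\sqrt{8\pi e}}\log\frac{1+\sec\gamma}2+o_P(1).$$

*Proof.* We have $\mu^\top n=\Delta^2/\sqrt{\Delta^2+\lambda}+o_P(1)$ and $\mathbb E(\mu^\top\omega)^2\le\Delta^2/k$. For every $\nu$, the variable $\chi^2_k(\nu)/(k+\nu)$ has mean $1$ and variance at most $4/k$. Proposition 5.1 therefore gives

$$\cos^2\zeta=\frac{(1-\lambda)(1+o_P(1))}{1+(1-\lambda)\tan^2\theta}.$$

The function

$$\frac1{1+(1-\lambda)\tan^2\theta}=\frac{1-\sin^2\theta}{1-\lambda\sin^2\theta}$$

is uniformly Lipschitz in $\sin^2\theta$. By (14) and (15), it equals $\mathcal E$ at $\theta_*$. Corollary 4.4 now gives the formula for $q$.

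Since $4\lambda(1-\lambda)\le1$, we have $\mathcal E\ge2/(1+\sec\gamma)$. Since $x\Phi'(x)\le1/\sqrt{2\pi e}$, we also have $\Phi(x)-\Phi(\sqrt{\mathcal E}\,x)\le\log(1/\mathcal E)/\sqrt{8\pi e}$ for $x\ge0$. These two bounds give the last claim. ∎

For the quadratic penalty, $\sin\gamma\le(1-\alpha)/(1+15\alpha)$. The limiting accuracy gap is thus below $0.43$ percentage points for $\alpha\ge0.1$, and below $0.13$ for $\alpha\ge0.2$. On Gaussian data and in these ranges, this proves the insensitivity to $\alpha$ that Beck et al. observed numerically.

## 6 Extension to Several Classes

The triangle identity has a multi-class form. Consider $K$ classes, with label $y$, finite second moments, class means $\mu_y$, overall mean $\bar\mu$ and within-class covariance $\Sigma_W\succ0$. The logit vector $z$ is affine in $x$. At a solution, the square-integrable loss subgradient $\psi\in\mathbb R^K$ satisfies $\mathbb E\psi=0$ and $\mathbb E[x\psi^\top]=0$.

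Write $x^\circ=x-\mathbb E[x\mid y]$, and likewise for $z$ and $\psi$. In $L^2$, let $\mathcal X,\mathcal Z,\mathcal G$ be the spans of the coordinates of $x^\circ,z^\circ,\psi^\circ$. Let $\mathcal F$ be the span of the $K$ Fisher scores $(\mu_j-\bar\mu)^\top\Sigma_W^{-1}x^\circ$.

**Proposition 6.1.** *We have $P_{\mathcal Z}P_{\mathcal G}=P_{\mathcal Z}P_{\mathcal F}P_{\mathcal G}$. Suppose these three spaces have dimension $K-1$. Let $\theta_j,\eta_j,\gamma_j$ be the ordered principal angles of $(\mathcal Z,\mathcal F)$, $(\mathcal F,\mathcal G)$ and $(\mathcal Z,\mathcal G)$. Then*

$$\theta_j\le\gamma_j\ \text{ for all }j,\qquad\prod_j\cos\gamma_j=\prod_j\cos\theta_j\cos\eta_j.$$

*Proof.* Stationarity gives $\mathbb E[x^\circ\psi_j^\circ]=-\mathbb E[(\mu_y-\bar\mu)\psi_j]$, so $P_{\mathcal X}\mathcal G\subset\mathcal F$. Since $\mathcal Z,\mathcal F\subset\mathcal X$, the projection identity follows. Take singular values and determinants in orthonormal bases. ∎

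## 7 Conclusion

The correlation between logits and loss derivatives controls alignment with Fisher's discriminant. On arbitrary data it gives a sharp bound on the angle. On Gaussian samples it determines the angle, with an error bound uniform over admissible losses, and it determines the limiting cost in accuracy.

**Limitations and Future Work.** Angles are measured after whitening, so Euclidean angles can be larger for ill-conditioned data. Sections 4 and 5 treat two Gaussian classes without a bias, and Proposition 5.3 is asymptotic. We have not proved a multi-class version of Theorem 4.3. For label smoothing, $\gamma$ must in general be computed from the training logits.

## Appendix A: Proof of Lemma 4.1

Almost surely $\mathbf z\ne0$ and $\boldsymbol\psi\ne0$, since otherwise $\mathbf 1\perp V$ or $\mathbf 1\in V$. Put $H=\nabla^2L(\mathbf z)\succ0$ and $T=\{\mathbf z,\boldsymbol\psi\}^\perp$. Then $\dim T=k+m$, and $V=\mathbb R\mathbf z\oplus U$ for a $k$-dimensional subspace $U\subset T$.

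**Step 1: the conditional law of $U$.** We show that, given $\mathbf z$, it has density proportional to $\det(H|_V)$ with respect to the uniform law. Here $H|_V$ is the restricted quadratic form in an orthonormal basis.

Realize $V$ as the column space of a standard Gaussian matrix $X$. For $X$ of full rank, the map $g_X(s)=X^\top\nabla L(Xs)$ is a diffeomorphism onto an open set containing $0$. Its Jacobian is $J_X(s)=\det(X^\top\nabla^2L(Xs)X)$.

Let $\Omega=\{(\mathbf z,s):\mathbf z\ne0,\ \nabla L(\mathbf z)\ne0,\ s\ne0\}$. Let $\varphi$ be continuous and compactly supported on the product of the Grassmannian with $\Omega$. Write $\delta_\varepsilon$ for the $\mathcal N(0,\varepsilon^2I)$ density in the appropriate dimension. A change of variables gives

$$I_\varepsilon:=\int\varphi(V,Xs,s)\,\delta_\varepsilon(g_X(s))\,J_X(s)\,ds\longrightarrow\varphi(V,XS,S),\qquad|I_\varepsilon|\le\|\varphi\|_\infty.$$

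The expectations therefore converge as $\varepsilon\to0$.

For fixed $s$, use an orthonormal basis beginning with $s/|s|$. Then $X=[\mathbf z/|s|,G]$, where $\mathbf z=Xs$ and the $N\times k$ standard Gaussian matrix $G$ are independent. With $\boldsymbol\psi=\nabla L(\mathbf z)$,

$$\delta_\varepsilon(g_X(s))=\delta_\varepsilon(\mathbf z^\top\boldsymbol\psi/|s|)\,\delta_\varepsilon(G^\top\boldsymbol\psi).$$

Weighting the law of $G$ by the last factor gives $(2\pi(|\boldsymbol\psi|^2+\varepsilon^2))^{-k/2}$ times the law of

$$G_\varepsilon=P_{\boldsymbol\psi^\perp}G+\frac{\varepsilon}{\sqrt{\varepsilon^2+|\boldsymbol\psi|^2}}\,P_{\boldsymbol\psi}G.$$

By Fubini's theorem, $\mathbb EI_\varepsilon=\int A^\varphi_\varepsilon\,d\nu_\varepsilon$ for positive measures $\nu_\varepsilon$ on $\Omega$ that do not depend on $\varphi$, where

$$A_\varepsilon^\varphi(\mathbf z,s)=\mathbb E_G\Big[\varphi(\operatorname{col}[\mathbf z,G_\varepsilon],\mathbf z,s)\,\det\big([\mathbf z,G_\varepsilon]^\top H[\mathbf z,G_\varepsilon]\big)\Big].$$

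The matrix $[\mathbf z,G_\varepsilon]$ has full rank almost surely, including at $\varepsilon=0$. By dominated convergence, $A^\varphi_\varepsilon$ is jointly continuous on $[0,1]\times\Omega$. The function $A^1_\varepsilon$ is also continuous, and it is strictly positive.

Taking $\varphi$ to be a cutoff in $(\mathbf z,s)$ shows that the $\nu_\varepsilon$ are uniformly bounded on compact sets. Along a subsequence they converge vaguely to a measure $\nu$, and

$$\mathbb E\,\varphi(V,XS,S)=\int A_0^\varphi\,d\nu\qquad\text{for every }\varphi.$$

Thus, given the solution $(\mathbf z,S)$, the law of $V$ is that of $\operatorname{col}[\mathbf z,G_0]$ reweighted by the determinant.

At a solution $\mathbf z\perp\boldsymbol\psi$, so this space is $\mathbb R\mathbf z\oplus U$ with $U=\operatorname{col}(P_TG)$. The determinant equals

$$|\mathbf z|^2\,\det(G^\top P_TG)\,\det(H|_V).$$

Before reweighting, $U$ is uniform in $T$ and independent of $G^\top P_TG$. This proves the claim.

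**Step 2: the determinant is affine on average.** Under the uniform law, $B=|P_U\mathbf v|^2=|P_V\mathbf v|^2$ has law $\mathrm{Beta}(\frac k2,\frac m2)$. Decompose

$$U=\mathbb R\mathbf y\oplus U',\qquad U'=U\cap\mathbf v^\perp,\qquad\mathbf y=\sqrt B\,\mathbf v+\sqrt{1-B}\,\mathbf w,$$

where $\mathbf w\in T$ is a unit vector orthogonal to $\mathbf v$ and $U'$. The orthogonal group of $T\cap\mathbf v^\perp$ preserves $B$ and acts transitively on the pairs $(\mathbf w,U')$. Hence this pair is independent of $B$ and has the same law as $(-\mathbf w,U')$.

Put $V'=\mathbb R\mathbf z\oplus U'$, and let $H'\succ0$ be the Schur complement of $H|_{V'}$ in $H$. Then $\det(H|_V)=\det(H|_{V'})\,\mathbf y^\top H'\mathbf y$. Averaging over $(\mathbf w,U')$ removes the cross term, so

$$\mathbb E[\det(H|_V)\mid B]=h_1B+h_2(1-B),$$

with $h_1,h_2>0$ depending only on $\mathbf z$. Multiplying the Beta density by this factor gives the stated mixture. ∎

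## Appendix B: Removing Smoothness in Theorem 4.3

Fix $V$. The quantities $Q$ and $Q\cos^2\gamma$ are continuous in the solution pair wherever $S\ne0$ and $\gamma>0$, and are zero elsewhere. By Fatou's lemma, both bounds pass to any limit along which the solution pairs converge for almost every $V$. We use two such limits.

**Step 1.** Suppose the difference quotients of $\ell'$ lie in $[\varepsilon,1/\varepsilon]$. Its mollifications $\ell_\delta$ are smooth, satisfy $\ell_\delta''\ge\varepsilon$, and have $\ell'_\delta\to\ell'$ uniformly. They are therefore admissible for small $\delta$. Strong convexity and stationarity give

$$\varepsilon|\mathbf z_\delta-\mathbf z|\le|\nabla L_\delta(\mathbf z)-\nabla L(\mathbf z)|\to0.$$

The solution pairs converge, so the theorem holds for $\ell$.

**Step 2.** For a general admissible $\ell$, we use a self-dual smoothing in the spirit of Goebel (2008). For $0<\varepsilon<1$, define $\ell'_\varepsilon$ by

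$$\psi=\ell'_\varepsilon(z)\iff\psi-\varepsilon z\in\partial\ell(z-\varepsilon\psi).$$

Its graph is the image of the maximal monotone graph of $\partial\ell$ under $(a,b)\mapsto(a+\varepsilon b,\;b+\varepsilon a)/(1-\varepsilon^2)$. Hence $\ell'_\varepsilon$ is a function on $\mathbb R$ with difference quotients in $[\varepsilon,1/\varepsilon]$. Its zero satisfies $-\varepsilon z\in\partial\ell(z)$ and is therefore positive. Step 1 applies to $\ell_\varepsilon$.

Let $(\mathbf z_\varepsilon,\boldsymbol\psi_\varepsilon)$ be its solution, and let $(\mathbf z,\boldsymbol\psi)$ be the least-norm solution for $\ell$. Monotonicity of $\partial L$ gives

$$(\boldsymbol\psi_\varepsilon-\varepsilon\mathbf z_\varepsilon-\boldsymbol\psi)^\top(\mathbf z_\varepsilon-\varepsilon\boldsymbol\psi_\varepsilon-\mathbf z)\ge0.$$

Both pairs lie in $V\times V^\perp$, so this reduces to

$$|\mathbf z_\varepsilon|^2+|\boldsymbol\psi_\varepsilon|^2\le\mathbf z^\top\mathbf z_\varepsilon+\boldsymbol\psi^\top\boldsymbol\psi_\varepsilon.$$

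The approximating pairs thus have norm at most that of $(\mathbf z,\boldsymbol\psi)$. Every limit point as $\varepsilon\to0$ is a solution for $\ell$, because the graph of $\partial L$ is closed. The least-norm solution is unique, so the pairs converge to it. ∎
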